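# A Polynomial-Size Linearization that Preserves Total Unimodularity, for Separable Convex Logspace Costs of Slowly Varying Curvature

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Meyer showed that a separable convex integer program with totally unimodular constraints is equivalent to one totally unimodular linear program. His program has a column for each unit in the range of each variable, so its size is exponential in the number $k$ of bits of the bounds. We obtain the same conclusion with a program of polynomial size, under two hypotheses. The costs must be integer-valued and computable in logarithmic space. Each range must also consist of polynomially many given intervals on which the second differences vary by a factor of at most $1+1/(24k)$. Convex integer polynomials of any degree qualify, with size polynomial in the degree. If the factor is only polynomially bounded, the size is quasi-polynomial. In both cases the linear program is exact and totally unimodular.

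## 1. Introduction

Integer programs of the form

$$\min \sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad Ax=b,\quad 0\le x\le u,\quad x\text{ integer},\tag{1.1}$$

with $A$ totally unimodular (T.U.), $b$ integer and each $f_i$ convex, include resource allocation and convex cost flow problems. Meyer [11, Theorem 2.3] replaced each $f_i$ by a system of linear constraints that depends on $f_i$ alone. The resulting linear program is again T.U., and each of its optimal extreme points solves (1.1). If the bounds $u_i$ have $k$ bits, however, it can have about $n2^k$ columns.

Later work has dealt with this growth in two ways. Hochbaum and Shanthikumar [6] solve (1.1) in polynomial time by a sequence of linear programs, each built from the solution of the last. Other algorithms appear in [9] and, for quadratic costs, in [2, 14]. Alternatively, one may look for a small extended formulation. For polynomials of degree $d$, Bogomolov et al. [1] give one of size $O(k)^{\lfloor d/2\rfloor}$. Kolman, Koreček and Tiwary [10] express polynomial-time linear optimization over a polytope as the *difference* of two small linear programs. Neither result provides total unimodularity. A small T.U. formulation for quadratic costs is implicit in Zadeh's networks [15] (see also [3]). We know of no published exact one for general convex polynomials.

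Here we keep the conclusions of Meyer's theorem and reduce the size exponentially for a large class of costs. Suppose that the costs have $L$-bit integer values, computed by branching programs with $s$ nodes. Suppose also that each range consists of $J$ given intervals, on each of which the second differences vary by a factor of at most $\rho$. We construct an equivalent T.U. linear program in which the number of new rows and columns per variable is

- $J\,(skL)^{O(1)}$ if $\rho\le 1+1/(24k)$ (Theorem 4.2);
- $J\,s^{O(1)}(\rho kL)^{O(\log k)}$ for any $\rho$ (Theorem 5.3).

No algebraic or analytic form is required of the costs.

Several tools are borrowed. The folding in Lemma 2.3 is the idea behind [1, 8, 15]. The doubling of variables in Lemma 2.2 is the device used in [5] for two-variable inequalities. Simulating a Boolean computation in a linear program by penalizing errors in its inputs is in the spirit of [7]. Discrete B-splines [13] and derandomization by pairwise independence are classical.

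## 2. An Equivalent Totally Unimodular Program

For a function $f$ on an interval of integers, we call $f(x+1)-f(x)$ its *slope* and $\Delta^2f(x)=f(x+1)-2f(x)+f(x-1)$ its *curvature*. Its *rise* over $[x,x']$ is $f(x')-f(x)$.

A *branching program* is an acyclic digraph with a start node and two sinks, labelled 0 and 1. Every other node reads one input bit and passes to one of two successors accordingly.

Our hypotheses are as follows.

(A) The $u_i$ are integers with $0\le u_i<2^k$, where $k\ge2$.

(B) The problem (1.1) is feasible.

(C) $A$ is T.U. and $b$ is integer.

(D) Each $f_i$ is convex on $\{0,\dots,u_i\}$ and has $L$-bit integer values. Each bit of $f_i(x)$ is computed from the bits of $x$ by a given branching program with at most $s$ nodes.

(E) Each $[0,u_i]$ is cut at given integer points into at most $J$ intervals. For each interval, integers $0\le\lambda\le\Lambda\le\rho\lambda$ are given such that $\lambda\le\Delta^2f_i\le\Lambda$ at its interior integer points. Here $\rho\ge1$.

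A logarithmic-space algorithm gives branching programs with polynomially many nodes. Comparison, division, and iterated addition and multiplication of integers can be done in logarithmic space [4]. Substituting programs for the queries of other programs gives the following rule.

(S) Suppose that $F(x)$ is obtained in logarithmic space from $x$, given constants, and values of $f$ at points that are themselves so obtained from $x$ and the constants. Let these data have total length $T$. If $f$ has programs with $s$ nodes, then $F$ has programs with $sT^{O(1)}$ nodes.

We use two facts from [12, Chapter 19]. First, a linear program with T.U. matrix and integer right-hand side has only integer extreme points, and it has an integer optimal solution if its value is finite. Second, a matrix is T.U. if and only if every set of its rows can be given signs so that their sum has entries $0,\pm1$ (Ghouila-Houri).

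Write $z_+=\max(z,0)$. A *network* has real variables $\pi_v$, including two *terminals* $\pi_0,\pi_1$. Its *energy* is a constant plus a sum of terms

$$\gamma(\pi_v-\pi_{v'})\qquad\text{or}\qquad \omega(\pi_v-\pi_{v'}-c)_+ .$$

Here $\gamma$ is rational, the weight $\omega\ge0$ is rational or $+\infty$, and the *offset* $c$ is an **integer**. An infinite weight stands for the constraint $\pi_v-\pi_{v'}\le c$. The *value* of the network at $x$ is its least energy subject to $\pi_1-\pi_0=x$. It *represents* $f$ if its value is $f(x)$ at the integers in the domain of $f$, and $+\infty$ at all other integers.

The *size* of a network is its number of terms. All coefficients below have polynomial bit length, and all constructions take time polynomial in the stated size bounds.

Minimizing an energy is a T.U. linear program. In particular, the value of a network is linear between consecutive integers of its domain. To see this, subtract the chord and minimize over that unit interval.

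**Lemma 2.1:** Representations are preserved by the following operations. Sizes add, up to a constant per operation.

(i) Non-negative linear combination, addition of an affine function, integer translation, and restriction to a subinterval.

(ii) *Dilation* by a positive integer $a$: passing from $f$ to $\tilde f(x/a)$, where $\tilde f$ interpolates $f$ linearly.

(iii) *Merging of lanes.* Let $f$ be convex on $\{0,\dots,N\}$, and distribute its $N$ slopes among several lists, keeping their order. Each list is the slope sequence of a function $\ell_r$ with $\ell_r(0)=0$, called a *lane*. Networks for the lanes give a network for $f$.

**Proof:** For sums, identify corresponding terminals. The rest of (i) is immediate. For (ii), multiply the offsets by $a$ and divide all $\gamma,\omega$ by $a$. For (iii), join the networks in series. At an integer $x$ the value is $\min\{\sum\ell_r(x_r):\sum x_r=x\}$. This is the sum of the $x$ smallest slopes, namely $f(x)-f(0)$. □

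It is convenient to allow sums of variables as well as differences. A *signed system* has real variables, one of which is $x$. Its energy is an affine function plus terms $\omega(\pm y\pm y'-c)_+$ and $\omega(\pm y-c)_+$, with $c$ integer. Its value at $x$ is the minimum over the other variables. A positively weighted maximum of expressions $\pm y+c$ can be included by using one extra variable.

**Lemma 2.2:** For every signed system there is a network, larger by at most a constant factor, with the same value at every integer $x$.

**Proof:** Introduce $\pi_y$ and $\pi_{-y}$ for each variable $y$, and read $y$ as $\pi_y-\pi_{-y}$. The terminals are $\pi_1=\pi_x$ and $\pi_0=\pi_{-x}$. For signed variables $y,y'$, replace $(y+y'-c)_+$ by

$$(\pi_y-\pi_{-y'}-c/2)_+ +(\pi_{y'}-\pi_{-y}-c/2)_+ .$$

This is at least the original term, with equality when $\pi_{\pm y}=\pm y/2$ for all variables. The value is thus unchanged, but the offsets now lie in $\frac12\mathbb Z$.

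Next replace each $\pi_v$ by two variables $v^0,v^1$, and read $\pi_v$ as their average. For a terminal, the two copies are identified. Replace $(\pi_v-\pi_w-c)_+$ by

$$\tfrac12(v^0-w^0-c)_+ +\tfrac12(v^1-w^1-c)_+\qquad\text{if }c\in\mathbb Z,$$

$$\tfrac12(v^0-w^1-c+\tfrac12)_+ +\tfrac12(v^1-w^0-c-\tfrac12)_+\qquad\text{otherwise.}$$

By convexity, the value does not decrease. For integer $x$ with finite value, the previous system has an optimum with $\pi_0=0$ and all $\pi_v\in\frac12\mathbb Z$, by total unimodularity. Put $v^0=\lfloor\pi_v\rfloor$ and $v^1=\lceil\pi_v\rceil$. In each replacement the two arguments are then integers differing by at most one, so the energy is unchanged. □

For positive integers $P,\kappa$ and real $x$, consider the constraints

$$w_\kappa=x,\qquad w_{j-1}\ge|z_j|,\quad\text{where } z_j=w_j-2^{j-1}P\qquad(j=1,\dots,\kappa).\tag{2.1}$$

Let $w^*,z^*$ be the solution with equality throughout, and put $Z(x)=\sum_j2^{j-1}w^*_{j-1}$.

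**Lemma 2.3:** Up to an affine function, $Z(x)=2\sum_{i=1}^{2^\kappa-1}(x-iP)_+$. Every solution of (2.1) satisfies

$$\sum_j2^{j-1}w_{j-1}\ \ge\ Z(x)+\|w-w^*\|_\infty.\tag{2.2}$$

Consequently, for integer $c$, the *staircase* $\sum_{i=1}^m(x-c-iP)_+$ is the value, for all real $x$, of a signed system of size $O(\log^2(2m))$.

**Proof:** By downward induction, $|z_j^*|$ is the distance from $x$ to the set of odd multiples of $2^{j-1}P$ in $(0,2^\kappa P)$. At such a multiple, the derivative of $Z$ jumps by $2(2^{j-1}-\sum_{i<j}2^{i-1})=2$. There are no other breakpoints.

Let $e_j=w_{j-1}-|z_j|\ge0$. Then

$$|w_j-w_j^*|\le\sum_{i>j}e_i,\qquad w_{j-1}-w^*_{j-1}\ge e_j-\sum_{i>j}e_i .$$

Multiply the second inequality by $2^{j-1}$ and sum over $j$. The right side becomes $\sum e_i$, which proves (2.2). A general staircase is a sum of $O(\log(2m))$ translates of functions $Z/2$ and single terms, plus an affine function. □

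**Theorem 2.4:** Assume (A)–(C), and let each $f_i$ be represented by a network of size $S_i$. Then there is a linear program, consisting of $Ax=b$ and $O(\sum S_i)$ further rows and columns, such that:

(a) its matrix is T.U. and its right-hand side is integer;

(b) its optimal value equals that of (1.1) and is attained at an extreme point;

(c) the $x$-part of every optimal extreme point solves (1.1).

**Proof:** In the $i$-th network put $\pi_0=0$ and $\pi_1=x_i$. Write a term $\omega(\pi_v-\pi_{v'}-c)_+$ as a row $\pi_v-\pi_{v'}-d\le c$, with a new variable $d\ge0$ of cost $\omega$. Omit $d$ if $\omega=\infty$. The rows of one network form a T.U. matrix, which shares only the column of $x_i$ with the rest of the program.

Given a set of rows, sign those of $A$ and those of each network separately, as in Ghouila-Houri's criterion. Reverse all signs in the $i$-th network if its sum in column $x_i$ has the same sign as the sum from $A$. All column sums are now $0$ or $\pm1$, proving (a).

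Writing each free variable as a difference of non-negative variables preserves (a) and makes the feasible set pointed. The optimal value is finite, so an optimal extreme point exists, and every such point is integer. For each feasible integer $x$, the least cost of a completion is $\sum f_i(x_i)$. This proves (b) and (c). □

## 3. A Programmable Network

In this section we add to a quadratic an exponentially long pattern of small bumps, selected by a branching program.

Put $q(x)=x^2/2$. For odd $h$, let $B_h$ be the indicator of the integers with $|x|\le(h-1)/2$. Let $D_h=B_h*B_h*B_h$ be its threefold convolution. This *bump* is even, vanishes for $|x|>3(h-1)/2$, and satisfies

$$\Delta^2D_h(x)=B_h(x+h)-2B_h(x)+B_h(x-h).\tag{3.1}$$

In particular, $q-D_h$ is convex.

Use (2.1) with $P=12h$. For $\nu P<x<(\nu+1)P$ and $0\le\nu<2^\kappa$, the signs of $z_1^*,\dots,z_\kappa^*$ form a Gray code for $\nu$. Specifically, bit $j-1$ of $\nu$ equals, modulo 2, the indicator of $z_j^*>0$ plus the number of $i>j$ with $z_i^*<0$.

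**Lemma 3.1:** Suppose that a branching program with $s$ nodes computes $\alpha(\nu)\in\{0,1\}$ from these signs, and let $K\ge16(s+\kappa)+5$. Then

$$q(x)+4h(K-1)\sum_{i\ge1}(x-4hi)_+-\sum_{\nu}\alpha(\nu)D_h(x-12h\nu-6h)\tag{3.2}$$

is represented on $\{0,\dots,2^\kappa P\}$ by a network of size $O(s+\kappa^2+\log^2(2h))$.

**Proof:** We build a signed system containing the constraints (2.1).

*The program.* Define

$$G(y,y',z)=\max(y,y',-z)+\max(-y,-y',-z)+z .$$

This function is 1-Lipschitz in $z$, and $G\ge\max(-z,\ z+|y-y'|)$. It equals $|z|$ whenever $|y|,|y'|\le|z|$ and either $z\le0$ or $y=y'$.

Introduce a variable $\tau$ with $|\tau|\le4h$, and a variable $y_v$ for each non-sink node $v$. At the sinks 1 and 0, let $y_v$ stand for $\tau$ and $-\tau$ respectively. Write $y$ for the value at the start node. Node $v$ reads the sign of $z_{j(v)}$, passing to $v^+$ if $z_{j(v)}\ge0$ and to $v^-$ otherwise. Put

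$$E_1=\sum_v\Big[G(y_v,y_{v^+},z_{j(v)})+G(y_v,y_{v^-},-z_{j(v)})-2w_{j(v)-1}\Big]+2\sum_{j=1}^\kappa\big[\max(|\tau|,|z_j|)-w_{j-1}\big]-\tau .$$

Fix $w=w^*$, and let $t=\min(4h,|z_1^*|,\dots,|z_\kappa^*|)$. Let $y^*=t$ if the program outputs 1, and $y^*=-t$ otherwise.

The bracket belonging to $v$ is at least $|y_v-y_{v'}|$, where $v'$ is the selected successor. The remaining terms total at least $-t+|\tau-t|$. Indeed, this is clear for $\tau\le t$, while $\tau>t$ forces $t=|z_j^*|$ for some $j$. Following the computation path gives

$$E_1\ge-t+|y-y^*|.\tag{3.3}$$

We attain $E_1=-t$ and $y=y^*$ by taking $\tau=t$ and $y_v=\pm t$, according to the sink reached from $v$.

*The output.* For $\beta\in\{0,1\}$ and integer $\xi$, define

$$V_\beta(\xi)=\begin{cases}q(\xi)-\beta D_h(\xi),&0\le\xi\le2h,\\ \xi^2/4+h^2+h(\xi-2h),&2h\le\xi\le6h.\end{cases}$$

Interpolate linearly, and continue linearly beyond $6h$. The slopes on the two sides of $2h$ are $2h-\frac12$ and $2h+\frac14$. Thus $V_\beta$ is convex, non-decreasing and $4h$-Lipschitz on $[0,\infty)$. Its curvature is constant on each of $O(1)$ runs of integers, so Lemma 2.3 supplies a signed system for it. With $z_0=w_0-6h$, put

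$$E_2=V_1\big(\max(|z_0|,-2h-y)\big)+V_0\big(\max(|z_0|,-2h+y)\big).$$

Since $V_\beta$ is non-decreasing, each maximum can be modelled by a variable bounding its arguments from above. The function $E_2$ is $8h$-Lipschitz in each of $w_0$ and $y$.

For $\nu P\le x\le(\nu+1)P$ we have $|z_0^*|=|x-12h\nu-6h|$. If $|z_0^*|\le2h$, then $t=4h$, and at $(w^*,y^*)$ we get $E_2=V_{\alpha(\nu)}(|z_0^*|)+2h^2$. Otherwise both maxima equal $|z_0^*|$. In either case, for integer $x$,

$$E_2(w^*,y^*)=q(z_0^*)-\alpha(\nu)D_h(z_0^*)+2h^2+2h(|z_0^*|-2h)_+ .\tag{3.4}$$

*The total energy.* For fixed $\tau$ and $(y_v)$, the function $8hE_1+E_2$ is $M$-Lipschitz in $w$ for the maximum norm, where $M=8h(4s+4\kappa+1)$. Take as energy

$$M\sum_j2^{j-1}w_{j-1}+8hE_1+E_2 .$$

By (2.2), replacing $w$ by $w^*$ does not increase it. By (3.3) and the Lipschitz bound in $y$, its minimum is then

$$MZ(x)-8ht+E_2(w^*,y^*).\tag{3.5}$$

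Here $t$ is the smaller of $4h$ and the distance from $x$ to the multiples of $P$ in $(0,2^\kappa P)$.

Remove $q(x)$ and the bumps from both (3.2) and (3.5). Both remainders have curvature zero except at multiples of $4h$. There the first has curvature $4h(K-1)\ge2M$. By (3.4), the second has curvature $2M-32h$ at multiples of $P$. At the other multiples of $4h$ it has curvature $10h$, except at the first and last, where it has $2h$.

Hence (3.2) minus (3.5) is an affine function plus a non-negative combination of at most five staircases. Lemmas 2.1–2.3 complete the proof. □

The large kinks in (3.2) are what force the program to run correctly. We now remove them by merging lanes.

**Lemma 3.2:** Let $N<2^k$, and let $h\le3^k$ be odd. Let $\beta(m)\in\{0,1\}$ be computed from the $O(k)$-bit integer $m$ by a branching program with $s$ nodes. Then

$$12q(x)-\sum_m\beta(m)D_h(x-mh)$$

is represented on $\{0,\dots,N\}$ by a network of size $(sk)^{O(1)}$.

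**Proof:** Set $\beta(m)=0$ unless $-2h<mh<N+2h$. This does not affect the function. For an integer $K$ to be chosen, consider the twelve origins

$$o=h(-24K+i+4Kj),\qquad 0\le i\le3,\quad 0\le j\le2 .$$

Choose $\kappa=O(k)$ so that $o+12hK2^\kappa\ge N+4h$ for each of them. Divide $[o,\ o+12hK2^\kappa]$ into windows of length $4h$, numbered from zero. Call the windows numbered $K(3\nu+1)+r$, with $0\le r<K$, *active*. Their centres are the points $mh$ with

$$m=o/h+4K(3\nu+1)+4r+2 .$$

Over the twelve origins, each residue of $m$ modulo $12K$ occurs exactly once. Every relevant bump therefore belongs to exactly one origin.

For one origin, take $q(x-o)$ and subtract the selected bumps in its active windows. This function is convex by (3.1). Give its slopes in window $Kp+r$ to lane $r$, for every $p$. Between consecutive windows, a lane skips $4h(K-1)$ slopes of the quadratic. Lane $r$ is thus (3.2) plus $4hrx$, with $\alpha(\nu)=\beta(m)$.

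By (S), $\alpha$ is computed from the Gray code by a program with $s'=s(k+\log K)^{O(1)}$ nodes. So some $K=(sk)^{O(1)}$ satisfies $K\ge16(s'+\kappa)+5$. Apply Lemma 3.1, merge the lanes, add the twelve functions, and correct the affine part. □

## 4. The Case of Slowly Varying Curvature

We now expand a cost function in bumps of widths $1,3,9,\dots$. Each width uses a small part of the available curvature.

**Lemma 4.1:** Let $f$ satisfy (D) on $\{0,\dots,N\}$, where $N<2^k$. Suppose that $\lambda\le\Delta^2f\le\lambda+\eta$ for given integers with $0\le24k\eta\le\lambda$. Then $f$ is represented by a network of size $(skL)^{O(1)}$.

**Proof:** We may assume $N\ge2$. Put $\varphi(x)=f(x)-\lambda x(x-1)/2$, and extend $\varphi$ to $\mathbb Z$ with its first and last slopes. Then $\varphi$ is integer-valued and $0\le\Delta^2\varphi\le\eta$. Define

$$\varphi_h(x)=h^{-2}\sum_m\varphi(mh)D_h(x-mh).$$

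Since $D_1$ is the indicator of zero, $\varphi_1=\varphi$. Since $B_{3h}$ is a sum of three translates of $B_h$,

$$D_{3h}(x)=\sum_{i=-3}^3c_iD_h(x-ih),\qquad(c_{-3},\dots,c_3)=(1,3,6,7,6,3,1).$$

Taking $c_i=0$ for $|i|>3$, we obtain

$$\varphi_h(x)-\varphi_{3h}(x)=-\frac1{9h^2}\sum_m\Gamma_{h,m}D_h(x-mh),\qquad \Gamma_{h,m}=\sum_\nu c_{m-3\nu}\,\varphi(3\nu h)-9\varphi(mh).\tag{4.1}$$

For each $m$, the weights $c_{m-3\nu}/9$ form a probability distribution on the points $3\nu h$, with mean $mh$ and variance $2h^2$. Jensen's inequality, applied to $\varphi$ and to $\eta q-\varphi$, gives

$$0\le\Gamma_{h,m}\le9\eta h^2 .$$

Write this integer in binary as $\sum_p2^p\beta_{h,p}(m)$, using only those $p\ge0$ with $2^p\le9\eta h^2$. By (S), each $\beta_{h,p}$ has a program with $s(kL)^{O(1)}$ nodes. By Lemma 3.2, the function

$$F(x)=\sum_{h=1,3,\dots,3^{k-1}}\ \sum_p\frac{2^p}{9h^2}\Big[12q(x)-\sum_m\beta_{h,p}(m)D_h(x-mh)\Big]$$

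has a network of size $(skL)^{O(1)}$.

Put $H=3^k$. Summing (4.1) shows that $F=\theta q+\varphi-\varphi_H$ for a constant $\theta$. Since $\sum_p2^p\le18\eta h^2$, we have $0\le\theta\le24k\eta$. Because $N\le(H-1)/2$, formula (3.1) shows that $\varphi_H$ has the constant curvature

$$H^{-2}\big(\varphi(H)-2\varphi(0)+\varphi(-H)\big)\ge0$$

on $[0,N]$. Hence $f-F$ has constant curvature at least $\lambda-\theta\ge0$. It is therefore an affine function plus a non-negative multiple of a staircase. □

**Theorem 4.2:** Under (A)–(E) with $\rho\le1+1/(24k)$, one can construct in polynomial time a linear program with properties (a)–(c) of Theorem 2.4. For each $i$ it adds $J(skL)^{O(1)}$ rows and columns to $Ax=b$, and these do not depend on $A$, $b$ or the other costs.

**Proof:** Apply Lemma 4.1 on each interval in (E). Merge these intervals as lanes, and apply Theorem 2.4. □

Hypothesis (E) often follows from simpler information.

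**Corollary 4.3:** Assume (A)–(C). A linear program with properties (a)–(c) can be constructed in polynomial time in each of the following cases.

(i) Hypothesis (D) holds, and each $\Delta^2f_i$ is monotone on each of $r$ given intervals covering its domain. The added size per variable is $r(skL)^{O(1)}$.

(ii) Each $f_i$ is convex on $\{0,\dots,u_i\}$ and is a polynomial of degree at most $d$, given by its $d+1$ integer coefficients of $L_0$ bits. The added size per variable is $(dkL_0)^{O(1)}$.

**Proof:** In (i), the curvatures are integers in $[0,2^{L+2}]$. Binary search cuts each monotone stretch into a run of zeros and $O(kL)$ runs of ratio at most $1+1/(24k)$. This gives (E).

In (ii), hypothesis (D) holds with polynomial $s$ and $L$, by [4]. Each iterated difference of $f_i$ changes sign at most $d$ times, and it is monotone wherever the next difference has constant sign. Binary searches, starting from the constant $d$-th difference, therefore find $O(d)$ intervals to which (i) applies. □

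**Example:** Let $f(x)=49kx^2+\alpha(x)$, where $\alpha$ is any function with values in $\{0,1\}$. Its curvature lies in $[98k-2,\,98k+2]$, so (E) holds with $J=1$ and $\rho=1+1/(24k)$. There are $2^{2^k}$ such functions on $\{0,\dots,2^k-1\}$, so most of them have no short description of any kind. Some hypothesis of computability, such as (D), is therefore necessary.

## 5. The Case of an Arbitrary Curvature Ratio

For larger $\rho$, there is not enough curvature to give each width its own part. We instead use lanes to separate small widths from large ones. A difficulty is that the values of a lane are sums of exponentially many slopes of $f$. They need not be easy to compute even when the values of $f$ are. The next lemma chooses lanes for which these sums telescope.

In this section, functions may have rational values with a common denominator. The denominator is cleared before Lemma 4.1 is applied.

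Let $K$ be prime and $a$ a positive integer. Divide the domain into *windows* of length $a$. Group these into *periods* of $K$ windows, and the periods into *blocks* of $K^{12}$ periods.

**Lemma 5.1:** Let the domain of $f$ consist of whole blocks and have length less than $2^{\bar k}$. Suppose that $0<\lambda\le\Delta^2f\le\Lambda$ inside each block, and that $K^2\ge10^4\bar k\Lambda/\lambda$. Then there are a decomposition

$$f=f_0+f_1,\qquad f_0=\tfrac\lambda2q+\psi,$$

and an assignment of the windows to $K$ lanes, with the following properties.

(i) The function $\psi$ vanishes at the ends of periods, and $|\Delta^2\psi|\le36\Lambda/K^2$. Hence $f_0$ has curvature ratio at most $1+1/(24\bar k)$, and $\lambda/4\le\Delta^2f_0\le3\lambda/4$.

(ii) Each lane receives one window per period. The indices of its consecutive windows differ by $K-1$, $K$ or $K+1$.

(iii) In each block, every lane receives exactly $1/K$ of the rise of $f_1$.

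(iv) The values of $f_0$ and of the lanes of $f_1$ are obtained, as in (S), from $K^{O(1)}$ values of $f$.

**Proof:** We treat each block separately. Let $\sigma_i$ be the rise of $f-\frac\lambda2q$ over window $i$, minus the average of these rises in its period. Then $|\sigma_i|\le K\Lambda a^2$.

Divide the block into $K^7$ segments of $K^5$ periods, indexed by $e\in\mathbb F_K^7$. For a seed $(v_0,v)\in\mathbb F_K\times\mathbb F_K^7$, put $\theta_e=v_0+\langle v,e\rangle$. Segment $e$ begins with lane $r$ in position $r$ of the period. During its first $K^2$ periods, we move to the assignment $r\mapsto r+\theta_e\pmod K$, making at most one adjacent transposition per period. During its last $K^2$ periods we move back. This ensures (ii).

Let $X_{e,r}$ be the sum of the $\sigma_i$ received by lane $r$ in the remaining, middle periods of segment $e$. For a uniformly random seed, the $\theta_e$ are uniform and pairwise independent. For fixed $r$, the $X_{e,r}$ are therefore pairwise independent, with mean zero and absolute value at most $K^6\Lambda a^2$. Thus

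$$\mathbb E\sum_r\Big(\sum_eX_{e,r}\Big)^2\le K^8(K^6\Lambda a^2)^2 .$$

So some seed has $|\sum_eX_{e,r}|\le K^{10}\Lambda a^2$ for all $r$. Choose the first such seed.

The transitional periods contribute at most $2K^{10}\Lambda a^2$ to any lane. If $d_r$ is the total of the $\sigma_i$ in lane $r$, then

$$|d_r|\le3K^{10}\Lambda a^2,\qquad\sum_rd_r=0 .$$

Set $\psi(0)=0$. In every window of lane $r$, give $\psi$ the slopes

$$\frac{d_r}{K^{12}}\cdot\frac{6(\xi+1)(a-\xi)}{a(a+1)(a+2)},\qquad\xi=0,\dots,a-1 .$$

These sum to $d_r/K^{12}$. Hence $\psi$ has rise zero over each period, and subtracting $\psi$ gives (iii). Consecutive slopes of $\psi$, including those across window and block ends, differ by at most

$$\frac{3\Lambda a^2}{K^2}\cdot\frac{12}{a^2}=\frac{36\Lambda}{K^2}\le\frac{\lambda}{250\bar k}.$$

This proves (i).

The seed and the $d_r$ are found in logarithmic space from the values of $f$ at the window ends of one block, by trying all $K^8$ seeds. By (iii), the value of a lane at the start of a block is $1/K$ times the rise of $f_1$ up to that point. The remaining sum involves whole windows of that block and one partial window, for which there are $K$ candidate endpoints. This proves (iv). □

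**Lemma 5.2:** Let $f$ satisfy (D) on $\{0,\dots,N\}$, where $N<2^k$. Suppose that $0<\lambda\le\Delta^2f\le\Lambda\le\rho\lambda$ for given integers $\lambda,\Lambda$. Then $f$ is represented by a network of size $s^{O(1)}(\rho kL)^{O(\log k)}$.

**Proof:** Call a function an *$(R,\lambda,\Lambda)$-bank* if its domain consists of consecutive intervals of length $R$, called *members*, such that

- its curvature lies in $[\lambda,\Lambda]$ inside each member, and
- its rises over the members form an arithmetic progression with difference $2\Lambda R^2$.

Within a member, each slope is within $\Lambda R/2$ of the average slope. It follows that all curvatures of a bank lie in $[\lambda,2\Lambda R]$, and that its slope at $x$, minus $2\Lambda x$, stays in an interval of length $3\Lambda R$.

Take a prime $K$ between $c\rho k^3$ and $2c\rho k^3$, where $c$ is a large absolute constant. Take another prime $K'$ between $K^{30}$ and $2K^{30}$. All domains below have length less than $2^{\bar k}$, where $\bar k=k+O(\log K)$. For large $c$,

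$$K\ge10^4\bar k,\qquad K-1\ge16\rho k^3.\tag{5.1}$$

Extend $f$ with curvature $\lambda$ to the least length $K^j\ge N$. It is then a bank with one member, and $j\le k$. We represent banks with $R=K^j$ recursively. Each step will at least halve $j$ and multiply $\Lambda/\lambda$ by at most 8. The depth is therefore at most $\log_2k$, and $\Lambda/\lambda\le\rho k^3$ throughout.

*Case $j\ge28$.* Apply Lemma 5.1 with $a=K^{\lfloor j/2\rfloor}$. Its hypotheses hold by (5.1), since members consist of whole blocks. Lemma 4.1 represents $f_0$. By (i), $f_1$ is an $(R,\lambda/4,\Lambda_1)$-bank, where $\Lambda_1=\Lambda-\lambda/4$. In particular it is convex, so it suffices to represent each of its lanes $\ell$. Define

$$C(i)=\ell(ia)-\Lambda_1a^2i(i-1),\qquad F(x)=\ell(x)-\tilde C(x/a).$$

Then $\ell$ is the sum of $F$ and a dilation of $C$.

Inside a window, $F$ has the curvature of $f_1$. Also $F(ia)=\Lambda_1a^2i(i-1)$. So $F$ is an $(a,\lambda/4,\Lambda_1)$-bank.

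Divide the domain of $C$ into members of length $R'=R/(Ka)$. By (ii) and (5.1), inside each of them

$$\tfrac18(K-1)\lambda a^2\le\big(\tfrac14(K-1)\lambda-2\Lambda_1\big)a^2\le\Delta^2C\le(K-1)\Lambda_1a^2 .$$

By (iii), the rises of $C$ form an arithmetic progression with difference

$$2\Lambda_1R^2/K-2\Lambda_1a^2R'^2=2(K-1)\Lambda_1a^2R'^2 .$$

So $C$ is also a bank, with ratio at most $8\Lambda/\lambda$. Both $a$ and $R'$ are powers of $K$ not exceeding $K^{j/2}$, as required.

*Case $j<28$.* Append members of constant curvature $\lambda$, continuing the progression of rises, until the length is a multiple of $K'^{13}$. Apply Lemma 5.1 with the prime $K'$, with $a=1$, and with curvature bounds $\lambda$ and $2\Lambda R$. Again Lemma 4.1 represents $f_0$, and $f_1$ is convex.

By (i), the slopes of $\psi$ are at most $72\Lambda R/K'\le\Lambda R$ in absolute value. Put $\mu=2\Lambda-\lambda/2\ge\Lambda$. The slope of $f_1$ at $x$, minus $\mu x$, then stays in an interval of length $5\Lambda R$. By (ii), each lane has curvature between $\mu(K'-6R)$ and $\mu(K'+6R)$. Since $K'\ge300\bar kR$, the ratio is at most $1+1/(24\bar k)$. Lemma 4.1 therefore represents every lane.

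*Size.* Each recursive step creates $2K$ banks, so Lemma 4.1 is applied $K^{O(\log k)}$ times. Each step adds $O(\bar k)$ bits to the values and their common denominator. By (iv) and (S), it multiplies the size of the branching programs by $(KkL)^{O(1)}$. Thus every application of Lemma 4.1 concerns programs with $s(\rho kL)^{O(\log k)}$ nodes, and the bound follows. □

**Theorem 5.3:** Under (A)–(E), there is a linear program with properties (a)–(c) of Theorem 2.4 that adds

$$J\,s^{O(1)}(\rho kL)^{O(\log k)}$$

rows and columns to $Ax=b$ for each variable. These do not depend on $A$, $b$ or the other costs, and they can be constructed in time polynomial in this bound.

**Proof:** An interval with $\lambda=0$ carries an affine function. Apply Lemma 5.2 on the other intervals, and finish as in Theorem 4.2. □

## 6. Conclusions

For integer-valued logspace costs of slowly varying curvature, the problem (1.1) is equivalent to a single totally unimodular linear program of polynomial size. This class includes convex integer polynomials and logspace costs whose curvature is monotone on polynomially many given intervals. When the curvature ratio on each of polynomially many given intervals is polynomially bounded, quasi-polynomial size suffices. As in [11], an optimal extreme point solves the integer program without rounding or refinement, and the system built for a cost can be reused with any T.U. constraints.

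These results concern the size of a formulation. The exponents are large, and we claim no gain in running time over [6]. We have not determined whether the bound in Theorem 5.3 can be made polynomial, or whether hypothesis (E) can be removed.
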